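# A SHORT PROOF FOR EXACT AND APPROXIMATE CONDORCET WINNER IDENTIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the sample complexity bound of Anonymous (2027) for finding an approximate Condorcet winner in dueling bandits without transitivity. The proof uses a new elimination rule with two counters per arm. Every comparison raises the sum of the counters by the same amount, whatever its outcome, so the cost of a phase is bounded deterministically. The same rule handles exact identification, approximate elimination and certification, and its analysis needs only Hoeffding's lemma and Ville's inequality. The resulting bounds are also sharper. In the approximate problem, $\ln\frac K\delta$ is replaced by $\ln\frac{1+N}{\delta}$, where $N$ counts the arms nearly tied with the winner. In the exact problem, $O\big(\sum_{k\ne k^*}\Delta_k^{-2}(\ln\frac1\delta+\ln\ln\frac{16}{\Delta_k})\big)$ comparisons suffice, where $\Delta_k$ is the winner's margin over arm $k$.

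## 1 INTRODUCTION

Search engines and language models are often evaluated by showing a person two outputs and recording which one is preferred. The *dueling bandit* model (Yue et al., 2012) describes this feedback. A learner repeatedly selects two of $K$ arms, and arm $i$ wins against arm $k$ with an unknown probability $\frac12+\Delta_{i,k}$. An arm $k^*$ is a *Condorcet winner* if all its gaps $\Delta_k:=\Delta_{k^*,k}$, $k\neq k^*$, are positive. More generally, $w$ is an *$\varepsilon$-Condorcet winner* if $\Delta_{w,k}>-\varepsilon$ for all $k\ne w$. The remaining arms may be tied or form cycles, so a comparison between two of them may reveal nothing.

**Objective.** We seek an elementary proof of the main result of Anonymous (2027, Thm. 4.3). Suppose that the set $\mathcal W$ of $\varepsilon$-Condorcet winners is non-empty, and write

$$N_w(x):=|\{k\neq w:\Delta_{w,k}\le x\}|,\qquad N:=\min_{w\in\mathcal W}N_w(\max\{\varepsilon',4\varepsilon\}).$$

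Given $\varepsilon\le\frac1{16}$, $\varepsilon'\in(\varepsilon,\frac14]$ and $\delta<e^{-8}$, their algorithm returns, with probability at least $1-\delta$, an $\varepsilon'$-Condorcet winner within

$$C\,(1+N)\min_{w\in\mathcal W}\sum_{k\ne w}\frac1{(\Delta_{w,k}+\varepsilon')^2}\Big(\ln\frac K\delta+\ln\ln\frac{24}{\varepsilon'-\varepsilon}\Big)\tag{1}$$

comparisons, where $C$ is an absolute constant.

**What is known.** For exact identification, Maiti et al. (2024) attain $\sum_k\Delta_k^{-2}\ln\frac1\delta$ up to logarithmic factors, by combining quantile estimation, halving, verification and restarts. Saad et al. (2026) also estimate quantiles, and obtain bounds that adapt to the whole preference matrix.

Other routes give weaker rates. Reductions to regret minimisation yield $\Delta_{\min}^{-1}\sum_k\Delta_k^{-1}$ in place of $\sum_k\Delta_k^{-2}$, where $\Delta_{\min}:=\min_k\Delta_k$ (Saha & Gaillard, 2022; Ito et al., 2025). The knockout tournaments of Wang & Ding (2026) are governed by the smallest gap over all pairs, or by a known lower bound on $\Delta_{\min}$.

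The only proof of (1) that we know of is the original one. It selects a pivot with a median-of-quantiles estimator and eliminates arms with time-uniform KL tests based on Kaufmann & Koolen (2021). It then sums the costs over an adaptive schedule of levels and precisions, and analyses a separate certification routine.

**Contributions.** We establish the guarantee (1) with a different algorithm that takes the same inputs. The simplification comes from this change of algorithm, and we do not reanalyse the original one.

- **One elimination rule** (Sec. 2). Arms make single comparisons with random opponents and update two counters. There is no pivot, no quantile estimate and no test attached to a pair of arms.
- **Exact identification** (Sec. 3). Repeating the rule at precisions that halve each time gives the bound of Anonymous (2027, Thm. 3.1) without its $\ln K$ term.
- **Approximate identification** (Sec. 4). The same procedure, with two other choices of parameters, first shortlists candidates and then certifies one. This proves (1) on its whole parameter range, with $\ln(1+N)$ in place of $\ln K$ (Thm. 4.2).

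All proofs are given in full. The only external results they use are the two classical inequalities stated in Sec. 2.1.

## 2 SETTING AND TWO ELEMENTARY TOOLS

**Setting.** There are $K\ge2$ arms, with $\Delta_{i,k}=-\Delta_{k,i}\in[-\frac12,\frac12]$. We record a comparison of $i$ with $k$ as $X=\frac12$ if $i$ wins and $X=-\frac12$ otherwise. Given the past and the chosen pair, $X$ has mean $\Delta_{i,k}$. Comparisons are never reused.

### 2.1 A MAXIMAL INEQUALITY

We use two standard facts.

- *Hoeffding's lemma* (Hoeffding, 1963). If $Y$ takes values in an interval of length $1$, then $\mathbb E e^{zY}\le e^{z\mathbb EY+z^2/8}$ for all real $z$.
- *Ville's inequality* (Ville, 1939). A non-negative supermartingale started at $1$ ever reaches or exceeds $x>0$ with probability at most $1/x$.

Together they give the usual bound for a random walk with negative drift.

**Lemma 2.1** (Negative drift). *Let $\gamma,h>0$, let $(Y_t)$ be adapted to a filtration $(\mathcal F_t)$ with values in a fixed interval of length $1$, and let $I_t\in\{0,1\}$ be $\mathcal F_{t-1}$-measurable. If $\mathbb E[Y_t\mid\mathcal F_{t-1}]\le-\gamma$ whenever $I_t=1$, then*

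$$\mathbb P\Big(\exists n:\ \sum_{t\le n}I_tY_t\ge h\Big)\le e^{-8\gamma h}.$$

*Proof.* When $I_t=1$, Hoeffding's lemma gives $\mathbb E[e^{8\gamma Y_t}\mid\mathcal F_{t-1}]\le e^{-8\gamma^2+8\gamma^2}=1$. Hence $\exp(8\gamma\sum_{t\le n}I_tY_t)$ is a supermartingale, and Ville's inequality applies. □

### 2.2 ELIMINATION WITH TWO COUNTERS

Alg. 1 takes a set $A$ of alive arms, a set $S$ of arms allowed to *attack*, a reference point $s$, a precision $\gamma$ and a confidence parameter $\lambda$. In each comparison, an attacker $i$ meets a random *defender* $k$.

The counter $u_i$ measures how far the results of $i$ as an attacker fall short of $s+2\gamma$. When it reaches a threshold, $i$ stops attacking but stays alive. The counter $v_k$ measures how far the results of all attacks on $k$ exceed $s+\gamma$. When it reaches the threshold, $k$ is eliminated. Both counters may become negative.

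**Algorithm 1** PHASE$(A,S,s,\gamma,\lambda)$

```
h ← λ/(8γ);  u_i ← 0 and v_i ← 0 for all i ∈ A
while |A| ≥ 2 and some i ∈ S ∩ A has u_i < h do
    take the smallest such i, and draw k uniformly from A \ {i}
    compare i with k, and observe X
    u_i ← u_i + (s + 2γ − X)
    v_k ← v_k + (X − s − γ)
    if v_k ≥ h then A ← A \ {k}
return A
```

Given $S$ and $s$, we call

- an arm $k$ *safe* if $\Delta_{i,k}\le s$ for all $i\in S\setminus\{k\}$;
- an arm $w$ a *leader* if $w\in S$ and $\Delta_{w,k}\ge-|s|$ for all $k\ne w$.

**Lemma 2.2** (One phase). *Let $|s|\le\frac14$, $0<\gamma\le\frac18$ and $\lambda\ge1$. Let $A\neq\emptyset$ be the input of Alg. 1 and $A'$ its output.*

*(a) The phase makes at most $(|A|-1)\lambda/\gamma^2$ comparisons.*

*(b) Any given safe arm is eliminated with probability at most $e^{-\lambda}$.*

*(c) For any given leader $w$, with $x:=2s+|s|+6\gamma$,*

$$\mathbb P\big(w\in A'\ \text{ and }\ |A'|>1+2N_w(x)\big)\le e^{-\lambda}.$$

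*Proof.* (a) We may assume $|A|\ge2$. The outcome $X$ cancels between the two updates, so after $T$ comparisons the $2|A|$ counters sum to exactly $\gamma T$. A counter is updated only while it is below $h$, and it rises by at most $\frac12+|s|+2\gamma\le1\le h$. Every counter therefore stays below $2h$, and

$$\gamma T\le4|A|h\le8(|A|-1)h=(|A|-1)\lambda/\gamma .$$

(b) Let $k$ be safe. Given the past and the chosen pair, each increment of $v_k$ has mean $\Delta_{i,k}-s-\gamma\le-\gamma$. Apply Lem. 2.1 with the $t$-th pair included in $\mathcal F_{t-1}$, and with $I_t=1$ when the $t$-th comparison takes place and $k$ defends in it. Then $v_k$ reaches $h$ with probability at most $e^{-8\gamma h}=e^{-\lambda}$.

(c) Call an attack by $w$ *early* if more than $1+2N_w(x)$ arms are alive when it starts. In an early attack, more than half of the possible defenders have $\Delta_{w,k}>x$, and the others have $\Delta_{w,k}\ge-|s|$. Since $x\ge-|s|$, the mean of $X$ before the defender is drawn is at least

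$$\tfrac12(x-|s|)=s+3\gamma .$$

The increment of $u_w$ thus has mean at most $-\gamma$. Apply Lem. 2.1 with the $t$-th defender left out of $\mathcal F_{t-1}$, and with $I_t=1$ for early attacks by $w$. The increments from these attacks ever sum to $h$ or more with probability at most $e^{-\lambda}$.

Now suppose that $w\in A'$ and $|A'|>1+2N_w(x)$. The alive set only shrinks, so every attack by $w$ was early. The loop ended with $|A'|\ge2$ and $w\in S\cap A'$, so $u_w\ge h$. The event just bounded has therefore occurred. □

## 3 EXACT CONDORCET WINNER IDENTIFICATION

**Algorithm.** SIEVE runs one phase at each precision, until a single arm remains. We analyse it for general $S$ and $s$, which Sec. 4 will need.

**Algorithm 2** SIEVE$(S,s,\delta)$

```
A_0 ← [K]
for r = 1, 2, ... do
    γ_r ← 2^(−r)/6;  λ_r ← ln(3r²/δ)
    A_r ← PHASE(A_(r−1), S, s, γ_r, λ_r)
    if |A_r| = 1 then stop and return its element
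```

If the algorithm stops, we keep $A_r$ constant from then on.

**Lemma 3.1** (Survival and progress). *Let $|s|\le\frac14$ and $\delta\in(0,1)$.*

*(i) Any given safe arm belongs to every $A_r$ with probability at least $1-\delta$.*

*(ii) For any given safe leader $w$, with probability at least $1-2\delta$,*

$$w\in A_r\quad\text{and}\quad|A_r|-1\le2N_w\big(2s+|s|+2^{-r}\big)\qquad\text{for all }r\ge0.\tag{2}$$

*Proof.* Apply Lem. 2.2(b) and (c) to each phase, conditionally on the earlier phases, and use $\sum_{r\geq 1}e^{-\lambda_r}<\delta$. For $r=0$, the argument of $N_w$ exceeds $\frac12$, so the right-hand side is $2(K-1)$. □

To turn (2) into a number of comparisons, define

$$\phi_\delta(g):=\frac1{g^2}\Big(\ln\frac1\delta+\ln\ln\frac{16}g\Big),\qquad g\in(0,1].$$

Since $\ln\ln\frac{16}g\ge1$, dividing $\delta$ by a constant changes $\phi_\delta$ by at most a constant factor.

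**Lemma 3.2** (Cost). *Let $|s|\le\frac14$, $\delta\in(0,1)$ and $R\le\infty$, and let $(g_k)$ be a finite family in $(0,1]$. Consider a run of* SIEVE$(S,s,\delta)$ *in which*

$$|A_{r-1}|-1\le2\,\big|\{k:\ g_k\le16\cdot2^{-r}\}\big|\qquad\text{for all integers }1\le r\le R.\tag{3}$$

*Its first $R$ phases make at most $C_0\sum_k\phi_\delta(g_k)$ comparisons, where $C_0:=10^5$.*

*Proof.* By Lem. 2.2(a), phase $r$ costs at most $36\cdot4^r\lambda_r(|A_{r-1}|-1)$. Insert (3), exchange the sums and bound the geometric series. The total is at most

$$72\sum_k\ \sum_{r\ge1:\ 2^r\le16/g_k}4^r\lambda_r\ \le\ 96\sum_k\Big(\frac{16}{g_k}\Big)^2\ln\frac{3\,(\log_2(16/g_k))^2}\delta .$$

The last logarithm is at most $\ln\frac1\delta+2\ln\ln\frac{16}{g_k}+2\le4g_k^2\phi_\delta(g_k)$, and $96\cdot256\cdot4\le C_0$. □

**Theorem 3.3** (Exact identification). *Let $\delta\in(0,1)$ and suppose that a Condorcet winner $k^*$ exists. With probability at least $1-\delta$,* SIEVE$([K],0,\delta/2)$ *returns $k^*$ after at most*

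$$C_0\sum_{k\ne k^*}\frac1{\Delta_k^2}\Big(\ln\frac2\delta+\ln\ln\frac{16}{\Delta_k}\Big)\quad\textit{comparisons.}$$

*Proof.* For $S=[K]$ and $s=0$, the arm $k^*$ is a safe leader. By Lem. 3.1(ii), with probability at least $1-\delta$ it is never eliminated and $|A_r|-1\le2N_{k^*}(2^{-r})$ for all $r$. Hence $A_r=\{k^*\}$ once $2^{-r}<\Delta_{\min}$. Moreover (3) holds with $g_k=\Delta_k$ and $R=\infty$, so Lem. 3.2 gives the cost. □

**Discussion.** Thm. 3.3 has the same form as the bound of Karnin et al. (2013) for classical bandits. No $\ln K$ appears because the probabilistic argument follows only the two counters of $k^*$.

Anonymous (2027) ask whether their exact bound can be improved to $\ln\frac1\delta\sum_k\Delta_k^{-2}$. Thm. 3.3 achieves this up to the iterated logarithm, and up to a constant when $\delta\le1/\ln(16/\Delta_{\min})$. It does not recover the bounds of Saad et al. (2026), which can be smaller when some arms have stronger opponents than $k^*$.

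**What is new in SIEVE.** Several ingredients have earlier sources.

- Comparing an arm with a uniformly random alive opponent comes from Beat the Mean (Yue & Joachims, 2011).
- Stopping a cumulative score at a fixed threshold goes back to Wald (1945). Chen & Frazier (2017) use gambler's-ruin arguments in dueling bandits.
- The closest argument we know is that of Assadi & Wang (2020), for finding the most biased coin when the gap is known. There, a budget bounds the cost deterministically, and a random-walk estimate shows that the best coin does not exhaust it.
- The precision and confidence schedule is that of Karnin et al. (2013). Measuring progress by the winner's gaps to a constant fraction of the alive arms follows Maiti et al. (2024).

To our knowledge, the new step is to score each comparison twice, against two reference points that differ by $\gamma$. Every comparison then adds to a bounded total, even when both arms are poor or tied. A good pivot therefore never has to be found.

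## 4 IDENTIFICATION OF AN APPROXIMATE CONDORCET WINNER

We now drop the requirement that an exact winner exists.

**Assumption 4.1.** *The learner is given $0<\varepsilon<\varepsilon'\le\frac14$, and the set $\mathcal W$ of $\varepsilon$-Condorcet winners is non-empty.*

### 4.1 ALGORITHM AND UPPER BOUND

We keep the two-stage plan of Anonymous (2027), in which elimination at a shifted reference point is followed by verification in the style of Karnin (2016). We also keep their resolution and number of precisions,

$$\theta:=\max\{\varepsilon,\varepsilon'/4\},\qquad R:=\lceil\log_2(1/\theta)\rceil,$$

so that $N=\min_{w\in\mathcal W}N_w(4\theta)$. Both stages of our algorithm, SIEVE-$\varepsilon$, are calls to Alg. 2.

**Stage 1: elimination.** Run at most $R$ phases of SIEVE$([K],\varepsilon,\delta/8)$. The arms of $A_R$ are the *candidates*. Let $M:=|A_R|$.

**Stage 2: certification.** For each candidate $a$, start a fresh copy of SIEVE$(\{a\},-\varepsilon',\delta/(4M))$, with all $K$ arms alive. The copies take turns in cyclic order, making one comparison each. Return the candidate whose copy stops first.

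In its own copy, $a$ is the only attacker and never defends. That copy therefore stops exactly when all other arms have been eliminated.

**Theorem 4.2** (Approximate identification). *Let $\delta\in(0,1)$ and let Assumption 4.1 hold. With probability at least $1-\delta$,* SIEVE-$\varepsilon$ *returns an $\varepsilon'$-Condorcet winner after at most*

$$C\,(1+N)\min_{w\in\mathcal W}\sum_{k\ne w}\frac1{(\Delta_{w,k}+\varepsilon')^2}\Big(\ln\frac{1+N}\delta+\ln\ln\frac{16}{\Delta_{w,k}+\varepsilon'}\Big)\tag{4}$$

*comparisons, where $C$ is an absolute constant.*

Since $1+N\le K$ and $\Delta_{w,k}+\varepsilon'>\varepsilon'-\varepsilon$ for $w\in\mathcal W$, the bound (4) implies (1).

### 4.2 PROOF OF THEOREM 4.2

Let $w\in\mathcal W$ attain the minimum in (4), and let $w'\in\mathcal W$ attain the minimum defining $N$. For $k\ne w$, put $g_k:=\Delta_{w,k}+\varepsilon'\in(0,1)$.

*Stage 1.* For $S=[K]$ and $s=\varepsilon$, every member of $\mathcal W$ is a safe leader, and $2s+|s|=3\varepsilon$. By Lem. 3.1(ii), with probability at least $1-\delta/2$, property (2) holds for both $w$ and $w'$. On this event $w$ is a candidate, and

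$$M-1\le2N_{w'}(3\varepsilon+2^{-R})\le2N_{w'}(4\theta)=2N .$$

For $1\le r\le R$ we have $\theta\le2^{1-r}$. Any arm $k$ counted by $N_w(3\varepsilon+2^{1-r})$ therefore satisfies

$$g_k\le3\varepsilon+\varepsilon'+2^{1-r}\le7\theta+2^{1-r}\le16\cdot2^{-r}.$$

So (2) implies (3), and by Lem. 3.2 this stage costs at most $C_0\sum_k\phi_{\delta/8}(g_k)$.

*Stage 2.* Condition on an outcome of Stage 1 in the event above. For the analysis, give each copy its own independent randomness and let it continue after the algorithm has returned.

Suppose that a candidate $a$ is not an $\varepsilon'$-Condorcet winner. Then $\Delta_{a,j}\le-\varepsilon'$ for some $j\ne a$, which means that $j$ is safe in the copy of $a$. By Lem. 3.1(i), this copy ever stops with probability at most $\delta/(4M)$. There are at most $M-1$ such candidates.

In the copy of $w$, the arm $w$ is a leader and is vacuously safe, and $2s+|s|=-\varepsilon'$. By Lem. 3.1(ii), with probability at least $1-2\delta/(4M)$, the alive sets of this copy satisfy

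$$|A_r|-1\le2\,|\{k:\ g_k\le2^{-r}\}|\qquad\text{for all }r\ge0 .$$

The copy then stops, because all $g_k$ are positive. By Lem. 3.2 it makes at most $C_0\sum_k\phi_{\delta/(4M)}(g_k)$ comparisons. As the copies take turns, Stage 2 costs at most $M$ times this amount.

*Conclusion.* The failure probabilities add up to at most $\frac\delta2+(M+1)\frac\delta{4M}\le\delta$. Outside these failures, some copy stops and no copy of an incorrect candidate does, so the output is correct. Since $M\le1+2N$, the total cost is at most

$$C_0\sum_k\big(\phi_{\delta/8}(g_k)+M\,\phi_{\delta/(4M)}(g_k)\big)\ \le\ 2C_0(1+N)\sum_k\phi_{\delta/(8(1+N))}(g_k).$$

Finally $\ln8\le3\ln\ln\frac{16}{g_k}$, which gives (4) with $C=8C_0$. □

## 5 CONCLUSION

One procedure gives exact identification at $s=0$, a shortlist of approximate winners at $s=\varepsilon$, and a certificate at $s=-\varepsilon'$. Its analysis consists of an identity for the sum of the counters, two applications of a maximal inequality and a geometric series. This recovers the exact and approximate upper bounds of Anonymous (2027), with no union bound over pairs of arms. We have not optimised the constants or evaluated the procedure experimentally. A natural next question is whether the counter argument extends to pure equilibria of general zero-sum games, where the reference point is the unknown value of the game.
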